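\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large\bf Density of static temperature feedbacks for a 1D heat equation with advection, memory and one interior actuator}
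\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a one-dimensional heat equation with advection, exponentially fading memory and insulated ends, Sistla and Natarajan obtained every decay rate $\omega$ below an intrinsic bound $\omega_0$, under a non-orthogonality condition on the actuator. Their controller uses the whole temperature field and the whole memory field. We show that the present temperature is enough. Assume that the velocity $\nu$ is positive, that the single actuator is supported away from the ends, and that the same non-orthogonality condition holds. Then the loop transfer functions of static temperature feedbacks, with the open-loop poles cleared, are uniformly dense among all functions that are holomorphic in $\Re\lambda>-\omega$, continuous up to the boundary and zero at infinity. Moreover, a fixed weighted sum of finitely many temperature readings, taken in any two intervals on opposite sides of the actuator, makes the temperature and the memory flux decay at a rate larger than $\omega$. The weights may be complex in general, and can be chosen real for a uniform heater on an interval. The same mechanism shows that, starting from rest, one snapshot of the temperature on an interval between the actuator and an end determines the whole past input. Advection is essential. For certain parameters and interval heaters, every $\omega$-stabilizing temperature feedback supported outside the heater has norm at least of order $1/\nu$ as $\nu\to0$, and none exists for $\nu=0$.
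\end{abstract}

\noindent{\bf Keywords}. Heat equation with memory, static output feedback, Hautus test, disc algebra, dispersion relation, unique continuation

\section{Introduction}

In a fluid with thermal memory the heat flux depends on past temperature gradients, so the present temperature is only a part of the state. Sistla and Natarajan \cite{SN} considered such a fluid on an insulated interval, with velocity $\nu$, diffusivity $\eta$, memory kernel $\gamma e^{-\kappa t}$ and a scalar input acting through a shape function $b$. They proved that no bounded state feedback gives a decay rate larger than $\omega_0=\kappa+\gamma/\eta$. For $0<\omega<\omega_0$ they obtained a rate larger than $\omega$ from an LQR design, provided that $b$ satisfies a non-orthogonality condition. As they point out, their law is dynamic when written in terms of the temperature. The controller has to measure the temperature everywhere and to carry an infinite-dimensional memory variable.

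A Hautus-type criterion for parabolic integrodifferential equations goes back to Da Prato and Lunardi \cite{DL}, and the LQR design without advection is developed in \cite{SAMN}. The closest work on partial measurements is that of Khan, Mahajan and Rodrigues \cite{KMR}. They treat a wider class of equations, in several space dimensions and with time-dependent coefficients. Using sufficiently many actuators and sensors together with an observer, they obtain the decay rate $\kappa$ of the kernel. They also give a static law for collocated actuators and sensors. Their simulations suggest that $\kappa$ cannot be exceeded within their class of controllers. The gap between $\kappa$ and $\omega_0$ can be wide: in the example of \cite{SN}, $\kappa=0.01$ and $\omega_0=100.01$.

Our objective is to find out how much of the controller in \cite{SN} can be discarded. We keep the given single actuator and allow only time-invariant laws such as
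\begin{equation}\label{eq:thermo}
u(t)=c_1y(x_1,t)+\dots+c_ny(x_n,t),
\end{equation}
where $y$ is the temperature. The usual modal design does not produce such laws, since the spectral projections involve the memory variable. A temperature feedback acts on the unstable modes, but it also acts on infinitely many stable ones.

The main contribution of this paper is that, when $\nu>0$ and $b$ is supported away from the ends, these laws reach the whole range $0<\omega<\omega_0$ under exactly the condition of \cite{SN}. The points $x_k$ can be taken in any two intervals, one upstream and one downstream of the actuator, see Theorem~\ref{thm:main}. As in \cite{SN}, gains are allowed to be complex. For real $b$ we obtain real weights if $b$ is a uniform heater on an interval, or if the points $x_k$ are unrestricted. In these two cases more is true. The laws \eqref{eq:thermo} approximate every strictly proper loop transfer function with the admissible poles, uniformly on the half-plane $\Re\lambda\ge-\omega$, see Theorem~\ref{thm:density}. They can therefore replace the LQR law, except for one scalar term that damps the mean of the memory variable, see Corollary~\ref{cor:lqr}. This mean does not enter the heat flux.

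The reason behind these results is that advection and memory together record the past input in the present temperature profile, see Theorem~\ref{thm:snapshot}. This is false for the classical heat equation, where M\"untz's theorem provides nonzero inputs that steer zero to zero. We also prove a lower bound showing that advection cannot be dispensed with. For certain parameters and heaters, temperature feedbacks supported outside the heater need gains of order at least $1/\nu$, while one fixed state feedback works for all small $\nu\ge0$, see Theorem~\ref{thm:lower} and Remark~\ref{rem:state}.

The density proof is by duality. The dispersion relation of the model is quadratic in both the temporal and the spatial frequency, so it carries two involutions. We show that the Cauchy transform of an annihilating measure is invariant under both, and then apply the maximum principle. Analytic continuation along the two involutions of a biquadratic curve is an idea from Malyshev's method for random walks in the quarter plane \cite{FIM}. Identity \eqref{eq:global} below is a global relation in the sense of Fokas \cite{Fo}. The use of omitted values as an obstruction to stabilization is borrowed from the theory of simultaneous stabilization \cite{Bl}.

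Section~\ref{sec:model} states the problem. Section~\ref{sec:transfer} describes the closed-loop spectrum and the dispersion relation. The density theorem is proved in Section~\ref{sec:density} and applied to controller design in Section~\ref{sec:design}. Section~\ref{sec:lower} contains the lower bound and an example, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent{\bf Notations and definitions}. For $f\in L^2(0,1)$ let $\hat f(\mu)=\int_0^1e^{-\mu\xi}f(\xi)\,d\xi$. The symbol $*$ denotes convolution on $[0,\xi]$ or $[0,t]$. Measures are finite complex Borel measures, and $\|c\|$ is the total variation of $c$. For $\delta>0$ put
\[
D=\{\Re s<\delta\},\qquad \Gamma=\{\Re s=\delta\},\qquad \Omega=\{\Re s>\delta\}.
\]
Let $\cH$ be the algebra of functions holomorphic in $\Omega$ and continuous on $\overline\Omega\cup\{\infty\}$, with the supremum norm, and let $\cH_0=\{f\in\cH: f(\infty)=0\}$. The map $s\mapsto1/s$ identifies $\cH$ with the disc algebra. Hence the polynomials in $1/s$ are dense in $\cH$, and finitely many functions without a common zero in $\overline\Omega\cup\{\infty\}$ generate $\cH$ as an ideal.

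We use the following classical \emph{half-plane uniqueness theorem}, see \cite[Chapter 8]{Ho}. A holomorphic function of polynomial growth on $\{\Re\mu\ge R\}$ is identically zero if it decays exponentially along the line $\Re\mu=R$, or faster than every exponential along the real axis.

\section{System model and problem statement}\label{sec:model}

Let $\eta,\gamma,\kappa>0$, $\nu\ge0$ and $b\in L^2(0,1)$. The model of \cite{SN} is
\begin{equation}\label{eq:model}
\begin{gathered}
y_t=(\eta y_\xi-\nu y+z_\xi)_\xi+bu,\qquad z_t=-\kappa z+\gamma y\qquad(0<\xi<1,\ t>0),\\
\eta y_\xi-\nu y+z_\xi=0\quad\text{at }\xi=0\text{ and }\xi=1,
\end{gathered}
\end{equation}
with state $(y,z)$ in $X=L^2(0,1)\times H^1(0,1)$. We replace $z$ by the memory flux $v=z_\xi$ and the mean $\bar z=\int_0^1z\,d\xi$. This identifies $X$ with $\cX\times\C$, where $\cX=L^2(0,1)\times L^2(0,1)$. The mean obeys
\begin{equation}\label{eq:mean}
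\frac{d\bar z}{dt}=-\kappa\bar z+\gamma\int_0^1y\,d\xi
\end{equation}
and does not act on $(y,v)$. Let $\cV=H^1(0,1)\times L^2(0,1)$ and write $F=\eta y_\xi-\nu y+v$. The pair $x=(y,v)$ satisfies $\dot x=\cA x+\cB u$, where
\[
\cA(y,v)=(F_\xi,\ \gamma y_\xi-\kappa v),\qquad D(\cA)=\{(y,v)\in\cV: F\in H_0^1(0,1)\},\qquad \cB=(b,0).
\]

Let $K$ be a bounded linear functional on $\cV$. The operator $-(\cA+\cB K)$ is associated with the form
\[
a\big((y,v),(f,h)\big)=\langle F,f_\xi\rangle-\langle\gamma y_\xi-\kappa v,h\rangle-K(y,v)\langle b,f\rangle ,
\]
with inner products in $L^2(0,1)$. This form is bounded on $\cV$ and satisfies $\Re a(x,x)\ge\eta\|y_\xi\|^2-C\|x\|_\cV\|x\|_\cX$, which gives a G\aa rding inequality. So $\cA+\cB K$ generates an analytic semigroup on $\cX$ \cite[Chapter IV]{Sh}.

We say that $K$ \emph{achieves the rate $\omega$} if
\[
\|e^{t(\cA+\cB K)}\|\le Me^{-(\omega+\epsilon)t}\qquad\forall\,t\ge0
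\]
for some $M,\epsilon>0$. By analyticity, this holds if and only if $\cA+\cB K$ has no spectrum in $\Re\lambda\ge-\omega$. The same definition and criterion apply on $X=\cX\times\C$ to laws $u=K(y,v)+k\bar z$ with $k\in\C$.

A \emph{temperature feedback} is a functional $K_c(y,v)=\int y\,dc$, where $c$ is a measure on $[0,1]$. Finitely supported measures give \eqref{eq:thermo}. Measures with a density in $L^2(0,1)$ give functionals that are bounded on $X$, as required in \cite{SN}.

\begin{problem}\label{prob}
Given $0<\omega<\omega_0=\kappa+\gamma/\eta$ and a set $\Sigma\subset[0,1]$, find a measure $c$ supported in $\Sigma$ such that $K_c$ achieves the rate $\omega$.
\end{problem}

A solution makes $\|y(t)\|_{L^2}+\|z_\xi(t)\|_{L^2}$ decay at a rate larger than $\omega$ for every initial state in $X$. If $\omega<\kappa$, then by \eqref{eq:mean} so does $\bar z$. If $\omega\ge\kappa$, the mean has to be left out, because $(y,z)=(0,e^{-\kappa t})$ is a solution under every temperature feedback.

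The following assumption is in force in the rest of the paper.

\begin{assumption}\label{as}
The function $b\in L^2(0,1)$ is nonzero and vanishes outside $[\xi_0,\xi_1]$, where $0<\xi_0<\xi_1<1$.
\end{assumption}

We call $b$ an \emph{interval heater} if it is a real multiple of the indicator function of $[\xi_0,\xi_1]$. We call $\Sigma$ \emph{two-sided} if it has an accumulation point in $[0,\xi_0)$ and one in $(\xi_1,1]$.

\section{Properties of the transfer function}\label{sec:transfer}

We use the variable $s$, which places the accumulation point of the spectrum at the origin:
\[
s=\lambda+\omega_0,\qquad g=\frac\gamma\eta,\qquad q=\frac{s-g}{\eta s}.
\]
Note that $s-g=\lambda+\kappa$. Section~\ref{sec:spectrum} is valid for $\nu\ge0$, while Section~\ref{sec:dispersion} needs $\nu>0$.

\subsection{The closed-loop spectrum}\label{sec:spectrum}

For $s\ne0$ let $\mu_\pm=\mu_\pm(s)$ be the roots of $\mu^2-\nu q\mu-\lambda q=0$. Define
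\[
\psi(s,\xi)=\frac{e^{\mu_+\xi}-e^{\mu_-\xi}}{\mu_+-\mu_-},\qquad
\theta(s,\xi)=\frac{\mu_+e^{\mu_-\xi}-\mu_-e^{\mu_+\xi}}{\mu_+-\mu_-},
\]
with limits taken when $\mu_+=\mu_-$. These functions are holomorphic for $s\neq0$ and $\xi\in\C$. They satisfy $\theta=\psi_\xi-\nu q\psi$ and $\theta_\xi=\lambda q\psi$. Put
\begin{equation}\label{eq:N}
\begin{gathered}
\Delta(s)=\lambda\psi(s,1),\qquad N_0(s)=\int_0^1\theta(s,1-\xi)b(\xi)\,d\xi,\\
N_1(s)=e^{\nu q}\int_0^1\theta(s,-\xi)b(\xi)\,d\xi .
\end{gathered}
\end{equation}

Substituting $v=F+\nu y-\eta y_\xi$ turns the equation $(\lambda I-\cA)(y,v)=\cB u+(f,h)$ into
\begin{equation}\label{eq:ode}
y_\xi=q(F+\nu y)-\frac h{\eta s},\qquad F_\xi=\lambda y-bu-f,
\end{equation}
with $F(0)=F(1)=0$. For $f=h=0$, system \eqref{eq:ode} has the following two solutions with $F(0)=0$:
\[
(y,F)=(\psi_\xi,\lambda\psi)\ \text{ for }u=0,\qquad (y,F)=(-q\,\psi*b,\,-\theta*b)\ \text{ for }u=1.
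\]
Their values $F(1)$ are $\Delta$ and $-N_0$. Let $x^0,x^1\in\cV$ be the corresponding pairs $(y,v)$. Set $\mathbf W=N_0x^0+\Delta x^1$, and let $W(s,\xi)$ be the first component of $\mathbf W(s)$.

\begin{lemma}\label{lem:char}
Let $s\ne0$ and $\chi_K=\Delta-K\mathbf W$. Then $\lambda$ is in the resolvent set of $\cA+\cB K$ if and only if $\chi_K(s)\ne0$. For the law $u=K(y,v)+k\bar z$ on $X$, the corresponding condition is
\[
(s-g)\chi_K(s)-k\gamma\int_0^1W(s,\xi)\,d\xi\ne0 .
\]
\end{lemma}

\begin{proof}
The solutions of \eqref{eq:ode} with $F(0)=0$ are $(y,v)=y(0)x^0+ux^1+\tilde x$, where $\tilde x\in\cV$ depends linearly and boundedly on $(f,h)\in\cX$. The remaining conditions are $F(1)=0$ and $u=K(y,v)$. They form a linear system for $(y(0),u)$ with matrix
\[
\begin{bmatrix}\Delta&-N_0\\-Kx^0&1-Kx^1\end{bmatrix},
\]
whose determinant is $\chi_K$. If it is nonzero, we obtain a bounded inverse. If it is zero, we obtain an eigenvector. For the second claim, add the unknown $\bar z$ and the row coming from \eqref{eq:mean}. The new column is $(0,-k,s-g)^\top$, and expanding along it gives the stated determinant.
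\end{proof}

The pair $\mathbf W$ solves \eqref{eq:ode} with $u=\Delta$, $f=h=0$ and $F(0)=F(1)=0$. Thus $\mathbf W/\Delta=(\lambda I-\cA)^{-1}\cB$ when $\Delta\neq0$. Solving \eqref{eq:ode} backwards from $\xi=1$ gives
\[
0=F(0)=W(s,1)\,\lambda\psi(s,-1)+\Delta\int_0^1\theta(s,-\xi)b(\xi)\,d\xi .
\]
Since $\lambda\psi(s,-1)=-e^{-\nu q}\Delta$ and $\Delta\not\equiv0$, we get $W(s,1)=N_1(s)$. Therefore
\begin{equation}\label{eq:walls}
W(s,\xi)=\begin{cases}N_0(s)\,\psi_\xi(s,\xi),&0\le\xi\le\xi_0,\\ N_1(s)\,\psi_\xi(s,\xi-1),&\xi_1\le\xi\le1.\end{cases}
\end{equation}
Multiplying \eqref{eq:ode} by $e^{-\mu\xi}$, integrating, and eliminating $\hat F$, we also obtain
\begin{equation}\label{eq:global}
(\mu^2-\nu q\mu-\lambda q)\,\hat W(s,\mu)=\mu\,(N_0-e^{-\mu}N_1)-q\Delta\,\hat b(\mu)\qquad\forall\,\mu\in\C.
\end{equation}

Now fix $0<\omega<\omega_0$ and take $\delta=\omega_0-\omega$, so that $\overline\Omega$ corresponds to $\Re\lambda\ge-\omega$. Consider the condition
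\begin{equation}\tag{H}
N_1(s)\ne0\quad\text{at every zero $s$ of $\Delta$ in }\overline\Omega .
\end{equation}
This is the non-orthogonality condition of \cite[Theorem 3.9]{SN}. Indeed, the zeros of $\Delta$ correspond to $\lambda=0$ and to the eigenvalues $\lambda_{k,j}$ of \cite{SN}. At these points $\theta(s,-\xi)$ is the function against which $\bar b$ is integrated there, and this family of functions is closed under complex conjugation.

By Lemma~\ref{lem:char} and the sectoriality of $\cA$, the function $\Delta$ has finitely many zeros $\sigma_1,\dots,\sigma_n$ in $\overline\Omega$, listed with multiplicity. Define
\[
d(s)=\prod_{l=1}^n\Big(1-\frac{\sigma_l}s\Big),\qquad \mathbf U=\frac{d\,\mathbf W}\Delta,\qquad U=\frac{d\,W}\Delta,\qquad G_i=\frac{d\,N_i}\Delta\quad(i=0,1).
\]
These functions are meromorphic in $\C\setminus\{0\}$ and holomorphic near $\overline\Omega$. The function $K\mathbf U$ is the loop transfer function $K(\lambda I-\cA)^{-1}\cB$ with the open-loop poles in $\overline\Omega$ cleared.

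\begin{lemma}\label{lem:R}
For every bounded functional $K$ on $\cV$ we have $K\mathbf U\in\cH_0$. The map $\xi\mapsto U(\cdot,\xi)$ is continuous from $[0,1]$ to $\cH_0$. The feedback $K$ achieves the rate $\omega$ if and only if $d-K\mathbf U$ is invertible in $\cH$, and in that case {\rm(H)} holds.
\end{lemma}

\begin{proof}
Let $x=(\lambda I-\cA)^{-1}\cB$ with $s\in\overline\Omega$ large. Sectoriality gives $\|x\|_\cX\le C/|s|$. The G\aa rding inequality then gives
\[
\|x\|_\cV^2\le C\big(|s|\,\|x\|_\cX^2+\|x\|_\cX\big)\le C/|s| .
\]
So $\mathbf U$ is bounded in $\cV$ on $\overline\Omega$ and tends to zero at infinity. This proves the first claim, and also $\|U(\cdot,\xi)-U(\cdot,\xi')\|\le C|\xi-\xi'|^{1/2}$.

We have $d-K\mathbf U=(d/\Delta)\chi_K$. This function equals $1$ at infinity, and $d/\Delta$ has no zeros or poles in $\overline\Omega$. So the criterion follows from Lemma~\ref{lem:char}. Finally, if $\Delta(s)=N_1(s)=0$, then $\mathbf W(s)$ solves the homogeneous system \eqref{eq:ode} with zero data at $\xi=1$. Hence $\mathbf W(s)=0$ and $\chi_K(s)=0$ for every $K$.
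\end{proof}

\subsection{The dispersion relation}\label{sec:dispersion}

Let $\nu>0$. In this subsection $\delta>0$ is arbitrary. Define
\begin{align*}
P(s,\mu)&=\eta s\,(\mu-\mu_+(s))(\mu-\mu_-(s))\\
&=-s^2+(\eta\mu^2-\nu\mu+\omega_0+g)\,s-g(\omega_0-\nu\mu).
\end{align*}
We call two complex numbers \emph{partners} if they are the two roots of $P(\cdot,\mu)$ for some $\mu$. Partners are thus the two temporal frequencies that share a spatial profile $e^{\mu\xi}$. The partners of $s\ne0$ are $p_\pm(s)=g(\omega_0-\nu\mu_\pm(s))/s$. With $\beta=g+\eta\omega_0^2/\nu^2$, Vieta's formulas give
\begin{gather}
p_++p_-=\frac{g(2\omega_0-\nu^2/\eta)}{s}+\frac{\nu^2g^2}{\eta s^2},\qquad p_+p_-=\frac{\nu^2g^2(\beta-s)}{\eta s^2},\label{eq:vieta}\\
(p_+-p_-)^2=\frac{\nu^2g^2}{\eta^2s^4}\,(s-g)\big[\nu^2(s-g)+4\eta s(s-\omega_0)\big].\label{eq:disc}
\end{gather}
The bracket in \eqref{eq:disc} is negative at $s=0$ and at $s=g$. So the right-hand side has three simple real zeros, and one of them, which we call $s_-$, is negative. For a domain $E\subset\C\setminus\{0\}$ let
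\[
\cC(E)=\{(s,p):s\in E,\ p\text{ is a partner of }s\}.
\]
This Riemann surface is a two-sheeted branched cover of $E$. It is \emph{connected whenever $s_-\in E$}, since the sheets are exchanged around $s_-$.

For large $|\mu|$, the two roots of $P(\cdot,\mu)$ are
\[
s_\infty(\mu)=\eta\mu^2-\nu\mu+O(1),\qquad s_0(\mu)=-\frac{\nu g}{\eta\mu}+O(\mu^{-2}).
\]
Both are meromorphic at $\mu=\infty$. Every large $s$ equals $s_\infty(\mu_\pm(s))$, where $\mu_\pm(s)=\pm\sqrt{s/\eta}+O(1)$. We record the partners of the two roots.
\begin{itemize}
\item The partners of $s_\infty(\mu)$ are $s_0(\mu)$ and $s_0(\mu^*)$, where $\mu^*=\nu q(s_\infty(\mu))-\mu=-\mu+O(1)$. The map $\mu\mapsto\mu^*$ is meromorphic at infinity and real for real $\mu$, and $s_\infty(\mu^*)=s_\infty(\mu)$.
\item The partners of $s_0(\mu)$ are $s_\infty(\mu)$ and a second number $s_\beta(\mu)$. By the product formula in \eqref{eq:vieta}, $s_\beta$ is holomorphic at infinity with $s_\beta(\infty)=\beta$.
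\end{itemize}

The next lemma rests on the sign of the term $\nu^2g^2/(\eta s^2)$ in \eqref{eq:vieta}, which is present only when there is both advection and memory.

\begin{lemma}\label{lem:rigid}
Let $\Psi$ be holomorphic in $D$. If $\Psi(s)=\Psi(p)$ for all partners $s,p\in D\setminus\{0\}$, then $\Psi$ is constant.
\end{lemma}

\begin{proof}
We may assume that $\Psi(0)=0$. By \eqref{eq:vieta}, the partners of $s$ are nonzero and tend to $0$ as $s\to\infty$. So $\Psi(s)\to0$ as $s\to\infty$ in $D$, and $|\Psi|$ attains its maximum over $\{\Re s\le0\}$. If $\Psi\not\equiv0$, this happens at a point $s=ir$ with $r$ real and nonzero. There
\[
\Re(p_++p_-)=-\frac{\nu^2g^2}{\eta r^2}<0 .
\]
Hence $ir$ has a partner with negative real part, and the maximum is attained at that interior point as well. This contradicts the maximum principle.
\end{proof}

\begin{lemma}\label{lem:N}
{\rm(i)} There are $R,C>0$ such that, for $\Re\mu\ge R$ and $s=s_\infty(\mu)$, we have $\Delta(s)\ne0$ and
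\[
|N_0(s)/\Delta(s)|\le Ce^{-\xi_0\Re\mu},\qquad |N_1(s)/\Delta(s)|\le Ce^{-(1-\xi_1)\Re\mu}.
\]
{\rm(ii)} For all large positive $s$, the partners $p_\pm$ of $s$ satisfy
\[
N_1(p_+)N_0(p_-)\ne N_1(p_-)N_0(p_+).
\]
In particular, $N_0\not\equiv0$ and $N_1\not\equiv0$.
\end{lemma}

\begin{proof}
If $\mu,\mu'$ are the two roots of $P(s,\cdot)$, then \eqref{eq:N} reads
\begin{equation}\label{eq:explicit}
\begin{aligned}
(\mu-\mu')\Delta&=\lambda(e^\mu-e^{\mu'}),\\
(\mu-\mu')N_0&=e^{\mu+\mu'}\big[\mu e^{-\mu}\hat b(\mu')-\mu'e^{-\mu'}\hat b(\mu)\big],\\
(\mu-\mu')N_1&=e^{\mu+\mu'}\big[\mu\hat b(\mu')-\mu'\hat b(\mu)\big].
\end{aligned}
\end{equation}
By Assumption~\ref{as}, $|\hat b(\mu)|\le Ce^{-\xi_0\Re\mu}$ for $\Re\mu\ge0$ and $|\hat b(\mu)|\le Ce^{\xi_1|\Re\mu|}$ for $\Re\mu\le0$.

(i) Here $\mu'=\mu^*=-\mu+O(1)$. For large $R$ we have $|e^\mu-e^{\mu'}|\ge\frac12e^{\Re\mu}$ and $|\lambda|\ge|\mu|$. The bounds follow from \eqref{eq:explicit}.

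(ii) We use \eqref{eq:explicit} at the point $s_0(\mu)$. There $\mu'=-\lambda q/\mu$ is holomorphic at $\mu=\infty$, with value $\omega_0/\nu$. It is not constant, since $P(\cdot,\omega_0/\nu)\not\equiv0$. Hence $|\hat b(\mu')|\ge|\mu|^{-k}$ for some $k$ and all large $\mu$.

As $\mu\to+\infty$, the bracket for $N_0$ is exponentially small, and the bracket for $N_1$ has modulus at least $|\mu|^{-k}$. As $\mu\to-\infty$, the bracket for $N_0$ has modulus at least $|\mu|^{-k}e^{|\mu|}$, and the bracket for $N_1$ is $O(e^{\xi_1|\mu|})$. Thus
\[
\lim_{\mu\to+\infty}\frac{N_0(s_0(\mu))}{N_1(s_0(\mu))}=0,\qquad
\lim_{\mu\to-\infty}\frac{N_1(s_0(\mu))}{N_0(s_0(\mu))}=0,
\]
with nonzero denominators. The partners of a large positive $s$ are $s_0(\mu)$ and $s_0(\mu^*)$, where $\mu\to+\infty$ and $\mu^*\to-\infty$. This proves (ii).
\end{proof}

\section{Density of the temperature feedbacks}\label{sec:density}

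Throughout this section $\nu>0$. In Section~\ref{sec:one} we extract the information contained in measurements on one side of the actuator. In Section~\ref{sec:two} we combine the two sides.

\subsection{Measurements on one side}\label{sec:one}

Let $\delta>0$ be arbitrary and put $\tau(w)=\sqrt{|w|/(2\eta)}$. For $w\in\Gamma$, both $|\Re\mu_\pm(w)|$ and $|\Im\mu_\pm(w)|$ equal $\tau(w)+O(1)$. Hence
\begin{equation}\label{eq:psibound}
|\psi_\xi(w,\xi)|\le Ce^{\tau(w)(|\Re\xi|+|\Im\xi|)}\qquad\forall\,w\in\Gamma,\ |\xi|\le1 .
\end{equation}
By Lemma~\ref{lem:N}(i), for large $w\in\Gamma$ we also have
\begin{equation}\label{eq:decay}
|N_0(w)/\Delta(w)|\le Ce^{-\xi_0\tau(w)},\qquad |N_1(w)/\Delta(w)|\le Ce^{-(1-\xi_1)\tau(w)}.
\end{equation}

\begin{lemma}\label{lem:reflect}
Let $0<a_0<1$, and let $m$ be a measure on $\Gamma$ with $\int e^{a\tau}d|m|<\infty$ for all $a<a_0$. Suppose that $\int\psi_\xi(w,\xi)\,dm(w)=0$ for all $\xi$ in a subset of $(-a_0,a_0)$ that has an accumulation point in this interval. Define
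\[
\Psi(s)=\int_\Gamma\frac w{w-s}\,dm(w)\qquad\forall\,s\in D .
\]
Then $\Psi(0)=0$, and the following hold.
\begin{itemize}
\item[\rm(i)] $\Psi(s_\infty(\mu))-\Psi(s_0(\mu))=O(e^{-a_0|\mu|/4})$ as $\mu\to\infty$ in any fixed vertical strip.
\item[\rm(ii)] $\Psi(p_+(s))=\Psi(p_-(s))$ for all large $s\in\C$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:psibound}, the function $\xi\mapsto\int\psi_\xi(w,\xi)\,dm(w)$ is holomorphic in the square $|\Re\xi|+|\Im\xi|<a_0$. So it vanishes there. Its derivatives at $\xi=0$ give
\begin{equation}\label{eq:moments}
\int_\Gamma h_k\,dm=0\quad\forall\,k\ge0,\qquad\text{where }h_k=\sum_{l=0}^k\mu_+^l\mu_-^{k-l}\text{ and }\mu_\pm=\mu_\pm(w).
\end{equation}
The case $k=0$ is $\Psi(0)=0$.

(i) Let $\mu$ be large and in a fixed vertical strip. Then $s_\infty(\mu)$ and $s_0(\mu)$ lie in $D$, and $|\mu-\mu_\pm(w)|\ge1$ for all $w\in\Gamma$. For $n\geq1$, take the divided difference at $\zeta=\mu_\pm$ of the identity
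\[
\frac1{\mu-\zeta}=\sum_{k=0}^{n-1}\frac{\zeta^k}{\mu^{k+1}}+\frac{\zeta^n}{\mu^n(\mu-\zeta)} .
\]
This gives
\[
\frac1{(\mu-\mu_+)(\mu-\mu_-)}=\sum_{k=0}^{n-2}\frac{h_k}{\mu^{k+2}}+\frac1{\mu^n}\left[\frac{h_{n-1}}{\mu-\mu_-}+\frac{\mu_+^n}{(\mu-\mu_+)(\mu-\mu_-)}\right].
\]
We integrate with respect to $m$. The left-hand side equals $\eta w/P(w,\mu)$, and $P(w,\mu)=-(w-s_\infty)(w-s_0)$. So its integral is
\[
-\eta\,\frac{\Psi(s_\infty)-\Psi(s_0)}{s_\infty-s_0}.
\]
The sum integrates to zero by \eqref{eq:moments}. The bracket has modulus at most $(n+1)\rho^n$, where $\rho=\max\{1,|\mu_+|,|\mu_-|\}\le\sqrt2\,\tau+C$. With $\epsilon=a_0/2$ we have $\int e^{\epsilon\rho}d|m|<\infty$ and $\rho^n\le(n/(e\epsilon))^ne^{\epsilon\rho}$. Therefore
\[
|\Psi(s_\infty)-\Psi(s_0)|\le C|\mu|^2(n+1)\Big(\frac n{e\epsilon|\mu|}\Big)^n .
\]
The choice $n=\lfloor\epsilon|\mu|\rfloor$ proves (i).

(ii) Let $\mu\to\infty$ along the imaginary axis. Then $\mu^*$ stays in a vertical strip, and $s_\infty(\mu^*)=s_\infty(\mu)$. By (i), the difference $\Psi(s_0(\mu))-\Psi(s_0(\mu^*))$ is exponentially small. This difference is holomorphic at $\mu=\infty$, so it vanishes for all large $\mu$.
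\end{proof}

For inputs of finite duration the function $\Psi$ is entire, and one side is already enough. The following theorem is not used later, but it shows the mechanism in its simplest form. It does not require (H).

\begin{theorem}\label{thm:snapshot}
Let $\nu>0$ and let Assumption~\ref{as} hold. Let $(y,z)$ solve \eqref{eq:model} with zero initial state and input $u\in L^2(0,T)$. If $y(\cdot,T)$ vanishes on a nonempty open subinterval of $(0,\xi_0)$ or of $(\xi_1,1)$, then $u=0$.
\end{theorem}

\begin{proof}
We treat $(0,\xi_0)$. The other case is the same, with $N_1$ and $\xi-1$ in place of $N_0$ and $\xi$. Extend $u$ by zero and take $\delta$ larger than the growth bound of $\cA+\omega_0I$. The function $L(w)=\int_0^Te^{(\omega_0-w)t}u(t)\,dt$ is bounded on $\Gamma$. By \eqref{eq:walls} and Laplace inversion,
\[
e^{\omega_0t}y(\xi,t)=\frac1{2\pi i}\int_\Gamma e^{wt}L(w)\frac{N_0(w)}{\Delta(w)}\psi_\xi(w,\xi)\,dw\qquad(0\le\xi<\xi_0).
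\]
By \eqref{eq:psibound} and \eqref{eq:decay}, the integral and its derivatives converge absolutely. In particular, $f(t)=e^{\omega_0t}y(0,t)$ is smooth on the real line and zero for $t\le0$.

Lemma~\ref{lem:reflect} applies with $a_0=\xi_0$ to $dm=(2\pi i)^{-1}e^{wT}LN_0\Delta^{-1}dw$. Writing $(w-s)^{-1}=\int_0^\infty e^{(s-w)t}dt$, we find
\[
\Psi(s)=\int_0^Te^{st}f'(T-t)\,dt .
\]
So $\Psi$ is entire. The function $(\Psi(p_+)-\Psi(p_-))^2$ is holomorphic in $s\ne0$ and vanishes for large $s$, hence for all $s\neq0$. At $s=s_0(\mu)$ this says that $\Psi(s_\infty(\mu))=\Psi(s_\beta(\mu))$ for all large $\mu$. Thus $\Psi$ is bounded, and so it is constant. Since $\Psi(0)=0$, we get $f=0$ on $[0,T]$.

Finally, $y(0,\cdot)=k*u$, where $k(t)$ is the temperature of $e^{t\cA}\cB$ at $\xi=0$. The function $k$ is locally integrable and analytic for $t>0$, and its Laplace transform is $N_0/\Delta\not\equiv0$. So its support starts at $0$. By Titchmarsh's theorem \cite{Ti}, the left endpoints of supports add under convolution. Hence $u=0$ on $(0,T)$.
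\end{proof}

\subsection{Measurements on both sides}\label{sec:two}

Let $0<\omega<\omega_0$ and $\delta=\omega_0-\omega$. For $\Sigma\subset[0,1]$, let $\cM(\Sigma)$ be the closed linear span in $\cH_0$ of the functions $U(\cdot,\xi)$ with $\xi\in\Sigma$. For a general annihilating measure, $\Psi$ is at first defined only in $D$. The second side provides its continuation.

\begin{proposition}\label{pr:ideal}
If $\Sigma$ is two-sided, then $\cM(\Sigma)$ contains $G_0\cH+G_1\cH$.
\end{proposition}

\begin{proof}
The space $\cH_0$ embeds isometrically in $C_0(\Gamma)$. By the Hahn--Banach theorem, it suffices to show that a measure $m$ on $\Gamma$ which annihilates $\cM(\Sigma)$ also annihilates $G_0\cH$ and $G_1\cH$. For $i=0,1$ put
\[
\Psi_i(s)=\int_\Gamma\frac{wG_i(w)}{w-s}\,dm(w)\qquad\forall\,s\in D .
\]
The Taylor coefficients of $\Psi_i$ at $0$ are $\int G_iw^{-k}dm$, $k\ge0$. So it suffices to prove that $\Psi_0=\Psi_1=0$. By \eqref{eq:walls} and \eqref{eq:decay}, Lemma~\ref{lem:reflect} applies to $G_0m$ with $a_0=\xi_0$, and to $G_1m$ with $a_0=1-\xi_1$.

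\smallskip
\emph{Step 1: a combination of $\Psi_0$ and $\Psi_1$ continues across $\Gamma$.} Define
\[
J(s)=\int_\Gamma w\,\frac{G_1(s)G_0(w)-G_0(s)G_1(w)}{w-s}\,dm(w).
\]
The functions $G_i$ are holomorphic near $\Gamma$, so the singularity at $w=s$ is removable. Hence $J$ is meromorphic in $\C\setminus\{0\}$, and it is holomorphic wherever $G_0$ and $G_1$ are. In $D\setminus\{0\}$,
\begin{equation}\label{eq:J}
J=G_1\Psi_0-G_0\Psi_1 .
\end{equation}

Let $R$ be large. By Lemma~\ref{lem:N}(i), the functions $G_i(s_\infty(\mu))$ are holomorphic and bounded for $\Re\mu\ge R$. The function $J(s_\infty(\mu))$ is holomorphic there, and we claim that it is $O(|\mu|^2)$. Let $s=s_\infty(\mu)$. If $|w-s|\ge1$, then $|w/(w-s)|\le1+|s|$. If $|w-s|<1$, then $s$ is a large point near $\Gamma$. In that case Lemma~\ref{lem:N}(i) bounds $G_i$ on the disc of radius $2$ about $s$, and Cauchy's estimate bounds $(G_i(w)-G_i(s))/(w-s)$. In both cases the integrand is $O(|s|)$, which proves the claim.

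\smallskip
\emph{Step 2: Cramer's rule.} For large $s$, Lemma~\ref{lem:reflect}(ii) lets us define $\Theta_i(s)=\Psi_i(p_+)=\Psi_i(p_-)$, where $p_\pm=p_\pm(s)$. Evaluating \eqref{eq:J} at $p_+$ and at $p_-$ gives two linear equations for $\Theta_0$ and $\Theta_1$. Their solution is
\begin{equation}\label{eq:cramer}
\Theta_i(s)=\frac{J(p_+)G_i(p_-)-J(p_-)G_i(p_+)}{G_1(p_+)G_0(p_-)-G_1(p_-)G_0(p_+)} .
\end{equation}
By \eqref{eq:vieta}, both partners are nonzero when $s\notin\{0,\beta\}$. So the numerator and denominator in \eqref{eq:cramer} are meromorphic on the connected surface $\cC(\C\setminus\{0,\beta\})$. The denominator is not identically zero, by Lemma~\ref{lem:N}(ii). The quotient is symmetric in $p_+$ and $p_-$. Hence \eqref{eq:cramer} extends $\Theta_i$ to a meromorphic function on $\C\setminus\{0,\beta\}$.

\smallskip
\emph{Step 3: continuation of the identity.} By the definition of $\Theta_i$,
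\begin{equation}\label{eq:link}
\Psi_i(s)=\Theta_i(p)
\end{equation}
holds at $(s,p)=(s_0(\mu),s_\infty(\mu))$ for all large $\mu$. These points form an open subset of $\cC(D\setminus\{0\})$. This surface is connected, because $s_-\in D$. It stays connected when we remove the finitely many points with $p\in\{0,\beta\}$, and both sides of \eqref{eq:link} are meromorphic on what remains. Thus \eqref{eq:link} holds for every $s\in D\setminus\{0\}$ and every partner $p\notin\{0,\beta\}$ of $s$.

\smallskip
\emph{Step 4: $\Theta_i=\Psi_i$.} Use \eqref{eq:cramer} at $s=s_0(\mu)$, with $p_+=s_\infty(\mu)$ and $p_-=s_\beta(\mu)$. Denote its numerator by $A_i(\mu)$ and its denominator by $B(\mu)$. By Step 2, $B$ does not vanish on any open set. The functions $G_i(s_\beta(\mu))$ and $J(s_\beta(\mu))$ are meromorphic at $\mu=\infty$. Together with Step 1, this shows that for large $R$ the functions $A_i$, $B$ and
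\[
Z_i(\mu)=A_i(\mu)-B(\mu)\Psi_i(s_0(\mu))
\]
are holomorphic and of polynomial growth in $\Re\mu\ge R$.

For large $\mu$ on the line $\Re\mu=R$ we have $s_\infty(\mu)\in D$. So \eqref{eq:link} applies to $(s,p)=(s_\infty(\mu),s_0(\mu))$ and gives
\[
Z_i(\mu)=B(\mu)\big[\Psi_i(s_\infty(\mu))-\Psi_i(s_0(\mu))\big].
\]
By Lemma~\ref{lem:reflect}(i), this decays exponentially along the line. The half-plane uniqueness theorem gives $Z_i\equiv0$. Hence $\Theta_i=\Psi_i$ on an open subset of $D$, and therefore on $D\setminus\{0,\beta\}$.

\smallskip
\emph{Step 5: conclusion.} By Steps 3 and 4, $\Psi_i(s)=\Psi_i(p)$ for all partners $s,p\in D\setminus\{0\}$. The pairs with $p=\beta$, if there are any, are covered by continuity. Lemma~\ref{lem:rigid} shows that $\Psi_i$ is constant, and $\Psi_i(0)=0$.
\end{proof}

We can now prove the density theorem.

\begin{theorem}\label{thm:density}
Let $\nu>0$ and $0<\omega<\omega_0$. Let Assumption~\ref{as} and {\rm(H)} hold, and let $\Sigma$ be two-sided. Then $\cM(\Sigma)=\cH_0$ in each of the following cases:
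\begin{itemize}
\item[\rm(a)] $\Sigma$ is dense in $[0,1]$;
\item[\rm(b)] $N_0$ and $N_1$ have no common zero in $\overline\Omega$;
\item[\rm(c)] $b$ is an interval heater.
\end{itemize}
\end{theorem}

\begin{proof}
At $s=g$ and at $s=\omega_0$ one of the roots $\mu_\pm$ is zero, so $\theta\equiv1$. Since $\Delta(\omega_0)=0$, condition (H) gives $\int_0^1b\,d\xi\ne0$. Hence $N_1(g)\ne0$.

(a) Let $m$ annihilate $\cM(\Sigma)$. By continuity it annihilates $U(\cdot,\xi)$ for every $\xi\in[0,1]$, and so it annihilates $\hat U(\cdot,\mu)$ for every $\mu$. From \eqref{eq:global},
\[
\hat U(w,\mu)=\frac{\eta\mu w}{P(w,\mu)}\big(G_0(w)-e^{-\mu}G_1(w)\big)-\hat b(\mu)\frac{(w-g)d(w)}{P(w,\mu)} .
\]
Let $\mu$ belong to the open set on which both roots $s,p$ of $P(\cdot,\mu)$ lie in $D$. Then $w/P(w,\mu)$ belongs to $\cH$, so $m$ annihilates the first term by Proposition~\ref{pr:ideal}. The zeros of $\hat b$ are isolated, and therefore
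\[
\int_\Gamma\frac{(w-g)d(w)}{(w-s)(w-p)}\,dm(w)=0
\]
for all partners $s,p\in D$. This means that
\[
\Psi_2(s)=\int_\Gamma\frac{(w-g)d(w)}{w-s}\,dm(w)
\]
takes equal values at partners. By Lemma~\ref{lem:rigid} it is constant. It tends to zero as $s\to-\infty$, by dominated convergence, so $\Psi_2=0$. Thus $m$ annihilates $G_2\cH$, where $G_2=(1-g/s)d$.

By (H) and $N_1(g)\ne0$, the functions $G_1$ and $G_2$ have no common zero in $\overline\Omega$. Also $G_2(\infty)=1$. Hence $G_1\cH+G_2\cH=\cH$, and $m$ annihilates $\cH_0$.

(b) By Proposition~\ref{pr:ideal}, $\cM(\Sigma)$ contains the closed ideal generated by $G_0$ and $G_1$. The only common zero of this ideal is $\infty$. By the Beurling--Rudin theorem \cite[Chapter 6]{Ho}, a closed ideal of $\cH$ whose only common zero is $\infty$ equals $e^{-as}\cH_0$ for some $a\ge0$. Suppose that $a>0$. Then $G_1(s_\infty(\mu))$ is bounded in $\Re\mu\ge R$ and is $O(e^{-a\eta\mu^2/2})$ along the real axis. The half-plane uniqueness theorem gives $G_1\equiv0$, contrary to Lemma~\ref{lem:N}(ii). So $a=0$.

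(c) We verify (b). Let $s\in\overline\Omega$ be a common zero of $N_0$ and $N_1$. Then $\Delta(s)\ne0$ by (H), and $q\ne0$ because $s\ne g$. Taking $\mu=\mu_\pm$ in \eqref{eq:global} gives $\hat b(\mu_\pm)=0$. For an interval heater all zeros of $\hat b$ are imaginary. So $\nu q=\mu_++\mu_-$ is imaginary and $\lambda q=-\mu_+\mu_-$ is real. Since $\nu>0$, both $q$ and $\lambda$ are imaginary. But for imaginary $\lambda$ the number $1/q=\eta+\gamma/(\lambda+\kappa)$ has positive real part, a contradiction.
\end{proof}

\section{Static controller design}\label{sec:design}

We now present the main result, which solves Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Let $\nu>0$ and $0<\omega<\omega_0$. Let Assumption~\ref{as} hold and let $\Sigma$ be two-sided. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] The non-orthogonality condition {\rm(H)} holds.
\item[\rm(ii)] Some bounded linear functional $K$ on $\cV$ achieves the rate $\omega$.
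\item[\rm(iii)] There are $x_1,\dots,x_n\in\Sigma$ and $c_1,\dots,c_n\in\C$ such that the law $u(t)=\sum_kc_ky(x_k,t)$ achieves the rate $\omega$.
\end{itemize}
Suppose that they hold. If $\Sigma\subset(0,1)$ is open, then a law $u(t)=\int_0^1c(\xi)y(\xi,t)\,d\xi$ with $c\in C_c^\infty(\Sigma)$ also achieves the rate $\omega$. If $b$ is real and one of {\rm(a)--(c)} in Theorem~\ref{thm:density} holds, then the weights $c_k$ and the function $c$ can be chosen real.
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Lemma~\ref{lem:R}.

Assume (i). Then $d$ and $G_1$ have no common zero in $\overline\Omega\cup\{\infty\}$. Jones, Marshall and Wolff \cite{JMW} proved that, if two elements $f_1,f_2$ of the disc algebra have no common zero in the closed disc, then $f_1-rf_2$ is invertible for some $r$ in the algebra. So $d-rG_1$ is invertible in $\cH$ for some $r\in\cH$. By Proposition~\ref{pr:ideal}, $rG_1$ is a uniform limit of finite sums $\sum_kc_kU(\cdot,x_k)$ with $x_k\in\Sigma$. The invertible elements form an open set. Hence $d-\sum_kc_kU(\cdot,x_k)$ is invertible for one of these sums, and (iii) follows from Lemma~\ref{lem:R}.

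If $\Sigma$ is open, the continuity of $\xi\mapsto U(\cdot,\xi)$ lets us replace each point mass by a narrow smooth bump function.

In the cases (a)--(c), Theorem~\ref{thm:density} gives a finite sum with
\begin{equation}\label{eq:convex}
\Big\|d-1-\sum_kc_kU(\cdot,x_k)\Big\|<1,
\end{equation}
and this inequality implies invertibility. If $b$ is real, then $d(\bar s)=\overline{d(s)}$ and $U(\bar s,\xi)=\overline{U(s,\xi)}$. So \eqref{eq:convex} also holds for the weights $\bar c_k$, and by convexity for the weights $\Re c_k$.
\end{proof}

\begin{remark}
In the cases (a)--(c) the design is a convex problem. Let $(x_k)_{k\ge1}$ be a sequence that is dense in $\Sigma$. The minimum over $c_1,\dots,c_n$ of the norm in \eqref{eq:convex} tends to zero as $n\to\infty$. So the minimizers solve Problem~\ref{prob} for all sufficiently large $n$.
\end{remark}

Every bounded functional on $X$ has the form $K(y,z_\xi)+k\bar z$, with $K$ bounded on $\cX$ and $k\in\C$. This includes the LQR gains of \cite[Theorem 4.4]{SN}. The next corollary shows that the infinite-dimensional part $K$ can be exchanged for a law \eqref{eq:thermo}.

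\begin{corollary}\label{cor:lqr}
Assume the hypotheses of Theorem~\ref{thm:density}, including one of {\rm(a)--(c)}. Suppose that $u=K(y,z_\xi)+k\bar z$ achieves the rate $\omega$ on $X$, and let $\epsilon>0$. Then there is a measure $c$ with finite support in $\Sigma$ such that $u=\int y\,dc+k\bar z$ achieves the rate $\omega$ on $X$. Moreover, the two closed-loop transfer functions from an additive input disturbance to the state differ by a scalar factor that is within $\epsilon$ of $1$ throughout $\Re\lambda\ge-\omega$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:char}, the first law achieves the rate $\omega$ on $X$ if and only if
\[
R_K=\Big(1-\frac gs\Big)(d-K\mathbf U)-\frac{k\gamma}s\int_0^1U(\cdot,\xi)\,d\xi
\]
is invertible in $\cH$. The same holds with $K_c$ in place of $K$. Since $K\mathbf U\in\cH_0=\cM(\Sigma)$, we can make $\|R_{K_c}-R_K\|$ as small as we wish. Then $R_{K_c}$ is invertible and $\|R_K/R_{K_c}-1\|<\epsilon$. The closed-loop transfer function is the open-loop one divided by the return difference, which is $R_K/((1-g/s)d)$. So the scalar factor is $R_K/R_{K_c}$.
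\end{proof}

Under these hypotheses, the original problem \cite[Problem 2.1]{SN} is thus solved by a controller whose only internal state is the scalar \eqref{eq:mean}. Here $c$ is smoothed as in Theorem~\ref{thm:main} to make the gain bounded on $X$. By the discussion after Problem~\ref{prob}, this scalar can be dropped if and only if $\omega<\kappa$.

\section{A lower bound and an example}\label{sec:lower}

For $\nu=0$ we have $\mu_\pm=\pm i\vartheta$, where $\vartheta^2=-\lambda q$, that is,
\begin{equation}\label{eq:quad}
\lambda^2+(\kappa+\eta\vartheta^2)\lambda+\eta\vartheta^2\omega_0=0 .
\end{equation}
Then $\psi=\sin(\vartheta\xi)/\vartheta$ and $\theta=\cos(\vartheta\xi)$. The function $W=N_0\psi_\xi-q\Delta\,\psi*b$ depends on $s$ only through $\vartheta^2$. A temperature feedback therefore cannot distinguish the two roots of \eqref{eq:quad}, and density fails as soon as two distinct roots lie in $\Re\lambda>-\omega$. We show that stabilization can fail too, and we bound its cost for small $\nu$.

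\begin{theorem}\label{thm:lower}
Let $0<\omega<\omega_0$. Suppose that, for some integer $j\ge3$, equation \eqref{eq:quad} with $\vartheta=\pi j$ has two distinct roots in $\Re\lambda>-\omega$. Then there is $\ell_0>0$ with the following property. For every interval heater with $0<|\xi_1-\xi_0-2/j|<\ell_0$ there is $\epsilon_0>0$ such that
\[
\nu\,(1+\|c\|)\ge\epsilon_0
\]
whenever $\nu\ge0$, $c$ is supported in $[0,\xi_0]\cup[\xi_1,1]$, and $K_c$ achieves the rate $\omega$. In particular, no such $c$ exists for $\nu=0$.
\end{theorem}

\begin{proof}
Let $B_r$ be the closed disc $|\vartheta-\pi j|\le r$. Choose $0<r<\pi/4$ so that the roots $\lambda_1(\vartheta),\lambda_2(\vartheta)$ of \eqref{eq:quad} are holomorphic, distinct and in $\Re\lambda>-\omega$ on a neighbourhood of $B_{4r}$. They are nonzero, since their product is $\eta\vartheta^2\omega_0$.

Let $\mathcal N$ be the family of zero-free holomorphic functions in the interior of $B_{4r}$ that take the value $1$ somewhere in $B_r$ and nowhere outside $B_r$. We claim that $\mathcal N$ is uniformly bounded on $B_{2r}$. On the annulus between $B_r$ and $\partial B_{4r}$ these functions omit $0$ and $1$, so they form a normal family by Montel's theorem. If the claim failed, a sequence in $\mathcal N$ would therefore tend to infinity uniformly on $\partial B_{2r}$. The reciprocals would then tend to zero uniformly on $B_{2r}$, although each of them takes the value $1$ there. This proves the claim.

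By Cauchy's estimate, the functions in $\mathcal N$ have a common Lipschitz constant $L$ on $B_r$. Put $\vartheta_*=2\pi/(\xi_1-\xi_0)$. Choose $\ell_0$ so small that, for the heaters in the theorem,
\begin{equation}\label{eq:choice}
\vartheta_*\in B_r\setminus\{\pi j\},\qquad L\,|\vartheta_*-\pi j|<\min_{B_r}\Big|\frac{\lambda_1}{\lambda_2}-1\Big| .
\end{equation}

Fix such a heater. Suppose that there are pairs $(\nu_n,c_n)$ as in the theorem with $\nu_n(1+\|c_n\|)\to0$. Let $\chi_n$ be the corresponding functions from Lemma~\ref{lem:char}, regarded as functions of $\lambda$. They have no zeros in $\Re\lambda\ge-\omega$. The functions $\Delta$ and $W$ are Lipschitz in $\nu\in[0,1]$, uniformly for $\xi\in[0,1]$ and $s$ in compact subsets of $\C\setminus\{0\}$. Hence, uniformly on $B_{4r}$,
\begin{equation}\label{eq:chin}
\chi_n(\lambda_k(\vartheta))=\lambda_k(\vartheta)\frac{\sin\vartheta}\vartheta-E_n(\vartheta)+o(1)\qquad(k=1,2),
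\end{equation}
where $E_n=\int W|_{\nu=0}\,dc_n$ does not depend on $k$. The heater covers exactly one period of $\cos(\vartheta_*\xi)$, so $N_0=N_1=0$ for $\nu=0$ and $\vartheta=\vartheta_*$. By \eqref{eq:walls}, $E_n(\vartheta_*)=0$.

By \eqref{eq:chin}, the difference $\chi_n(\lambda_1)-\chi_n(\lambda_2)$ converges uniformly on $B_{4r}$ to $(\lambda_1-\lambda_2)\sin\vartheta/\vartheta$. By Rouch\'e's theorem, for large $n$ it has exactly one zero $\vartheta_n$ in $B_{4r}$, and $\vartheta_n\to\pi j$. So $\Lambda_n=\chi_n(\lambda_1)/\chi_n(\lambda_2)$ belongs to $\mathcal N$, and
\[
|\Lambda_n(\vartheta_*)-1|\le L\,|\vartheta_*-\vartheta_n| .
\]
Since $E_n(\vartheta_*)=0$ and $\sin\vartheta_*\ne0$, we have $\Lambda_n(\vartheta_*)\to\lambda_1(\vartheta_*)/\lambda_2(\vartheta_*)$. Letting $n\to\infty$ contradicts \eqref{eq:choice}.
\end{proof}

\begin{remark}\label{rem:state}
The obstruction is not a loss of stabilizability. Let the length and the midpoint of the heater be irrational, so that $\int_0^1b\cos(k\pi\xi)\,d\xi\ne0$ for all $k\ge0$. For $\nu=0$, expand $y$ in cosines and $v$ in sines. The system splits into controllable blocks with disjoint spectra, and only finitely many blocks have spectrum in $\Re\lambda\ge-\omega$. So some $K$ bounded on $\cX$ achieves the rate $\omega$.

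The same $K$ works for all small $\nu>0$, because the closed-loop spectra lie in a fixed sector and $\chi_K$ is continuous in $\nu$. For these $\nu$, Theorem~\ref{thm:main} provides temperature feedbacks supported outside the heater. For the heaters in Theorem~\ref{thm:lower}, all of them satisfy $\|c\|\ge\epsilon_0/\nu-1$.
\end{remark}

Consider finally the example of \cite[Section 5]{SN}, in which $\eta=\kappa=0.01$, $\nu=\gamma=1$, $\omega=1$, and $b$ equals $10$ on $(0.1,0.7)$ and zero elsewhere. Condition (H) is checked numerically there. Given this, Theorem~\ref{thm:main} shows that a real weighted sum of finitely many readings in $[0,0.01]\cup[0.99,1]$ achieves the rate $1$, which is $100$ times the rate of the kernel.

For the same $\eta,\kappa,\gamma,\omega$, the roots of \eqref{eq:quad} with $\vartheta=3\pi$ are approximately $-0.45\pm9.41i$. So Theorem~\ref{thm:lower} applies with $j=3$ to all interval heaters whose length is sufficiently close to, but different from, $2/3$.

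\section{Conclusion}\label{sec:conclusion}

For a moving fluid and a single actuator supported away from the ends, the range of decay rates found in \cite{SN} is attained for the temperature and the memory flux by a static law, under the same condition on the actuator. Finitely many thermometers suffice, and they can be confined to two arbitrarily short intervals on opposite sides of the actuator. For interval heaters, or for unrestricted sensor positions, such laws approximate every admissible loop transfer function. Without advection these statements can fail, and the gains can be forced to grow at least like $1/\nu$ as the flow slows down.

The density proof gives no upper bound on the number of thermometers or on their weights, and we do not know whether the order $1/\nu$ is sharp. Actuators whose support reaches an end of the interval are not covered.

\end{document}
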